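# The price of assumption-free stability for ranking problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking computed from data can be made stable by reporting several rankings, so that deleting one data point leaves at least one of them in place. The inflated full ranking method achieves this, but may report all $L!$ orderings of the $L$ items. In this work, we determine how much accuracy must be given up when only $m$ rankings may be reported. For any base algorithm, refitting on the $m$ training sets of $m$-fold cross-validation protects against every deletion, and each reported ranking ignores a fraction $1/m$ of the data. If a fraction $\delta$ of deletions may fail, ignoring $(1-\delta)/m$ suffices. Our main result is that this simple method is optimal. There is a stable scoring algorithm for which every deterministic procedure, whatever its form and computational cost, incurs the same loss, up to a factor that tends to one as $L$ grows and does not depend on the sample size. The loss is already a constant fraction of the sample when $L>m^2/(1-\delta)$, and a seed taking $\rho$ values only replaces $L$ by $L/\rho$ in the bound. The results also cover top-$k$ selection, and the deletion of $d$ points, where the optimal fraction is of order $m^{-1/d}$.

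## 1 Introduction

Rankings are fragile: when two items have nearly equal scores, one observation can decide their order. Liang et al. (2025) address this by allowing a procedure to return a *set* of rankings. They call the procedure stable if, for every dataset, the sets returned before and after deleting a data point usually have a ranking in common. Their inflated full ranking and inflated top-$k$ operators, which build on the inflated argmax of Soloff et al. (2024a), turn any stable scores into a procedure with this property.

A set of rankings is useful only if it is short enough to read. The inflated full ranking has no such guarantee. It returns all $L!$ permutations when the scores are tied, and at least $2^j$ when there are $j$ disjoint tied pairs. Its optimality is established among symmetric rules that see only the score vector, whereas the definition of stability admits any function of the data. In this paper, we ask what the best such function can achieve with a short list.

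### 1.1 Problem setting

A learning algorithm $\mathcal A$ maps a dataset $\mathcal D=(Z_1,\dots,Z_n)\in\mathcal Z^n$ to scores $\mathcal A(\mathcal D)\in\mathbb R^L$. We take $\mathcal A$ to be defined at every sample size, including zero. We write $\operatorname{ranking}(w)$ for the permutation listing the items in decreasing order of $w$, with ties broken by index.

We would like a procedure to have three properties on every dataset:

- It is **stable** in the sense of Liang et al. (2025).
- It is **short**, returning at most $m$ rankings.
- It is **accurate**, in that no returned ranking reverses two items whose scores differ by more than a margin $\alpha$.

If one data point can change a score difference by $\varepsilon$, then ignoring $r$ points costs a margin of at most $r\varepsilon$. We can therefore read $\alpha/\varepsilon$ as the price of stability, measured in data points. Our goal is to find the smallest possible price.

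### 1.2 Our contributions

Let $\alpha^*$ be the smallest margin that a deterministic procedure can achieve with $m$ rankings and failure rate $\delta$, in the worst case over such algorithms $\mathcal A$. We prove that, whenever $L>m^2/(1-\delta)$,

$$
\kappa\cdot\frac{(1-\delta)n}{m}-1\ \le\ \frac{\alpha^*}{\varepsilon}\ \le\ \left\lceil\frac{(1-\delta)n}{m}\right\rceil ,
$$

where $\kappa>0$ is explicit, does not depend on $n$, and tends to $1$ as $L\to\infty$.

The upper bound is elementary, and is attained by cross-validation with $m$ refits (Proposition 4). The lower bound is our main result (Theorem 5). It applies to procedures that know $\mathcal A$ completely and have unlimited computation, and it extends to top-$k$ selection and to limited randomness. For average ratings of sufficiently many items, we find the optimal margin exactly (Proposition 6). We then determine the price of deleting $d$ points up to a constant factor (Theorem 7). Finally, we show that the lower bound needs both enough items and a rich data space (Propositions 8 and 9).

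## 2 A framework for short and stable rankings

We allow a procedure $f$ to use a random seed $\omega$, drawn from a fixed distribution and shared between runs, and write $f_\omega(\mathcal D)$ for its output. It has *$\rho$ seeds* if $\omega$ takes $\rho$ values, so $\rho=1$ is the deterministic case. For full ranking, the output is a nonempty set of permutations of $[L]$. For top-$k$ selection, it is a set of at least $k$ items. Let $\mathcal D^{\setminus i}\in\mathcal Z^{n-1}$ denote $\mathcal D$ without its $i$th point. Throughout, $n\ge2$, $\delta\in[0,1)$ and $\varepsilon>0$, and $m$ is a positive integer.

**Definition 1 (Stability; Liang et al., 2025).** Let $i$ be uniform on $[n]$ and independent of $\omega$. A full ranking procedure has *stability $\delta$* at sample size $n$ if

$$\mathbb P\big\{f_\omega(\mathcal D)\cap f_\omega(\mathcal D^{\setminus i})\neq\varnothing\big\}\ge1-\delta\quad\text{for all }\mathcal D\in\mathcal Z^n .$$

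For top-$k$ selection, the event is replaced by $|f_\omega(\mathcal D)\cap f_\omega(\mathcal D^{\setminus i})|\ge k$.

A constant procedure is stable, and so is one that returns everything. The next definition measures these two defects.

**Definition 2 (Size and margin).** A procedure has *size $m$* if it returns at most $m$ rankings (for top-$k$ selection, at most $mk$ items). It has *margin $\alpha\ge0$* relative to $\mathcal A$ if, with $w=\mathcal A(\mathcal D)$, every returned ranking $\pi$ satisfies

$$w_{\pi(j)}\ge w_{\pi(j')}-\alpha\quad\text{for all }j<j'.$$

For top-$k$ selection, we instead require $w_\ell\ge w_{(k)}-\alpha$ for every returned item $\ell$, where $w_{(k)}$ is the $k$th largest score. Both requirements apply to every seed and every dataset of size $n$ or $n-1$.

Any full ranking procedure yields a top-$k$ procedure,

$$\mathcal D\ \mapsto\bigcup_{\pi\in f_\omega(\mathcal D)}\{\pi(1),\dots,\pi(k)\},\tag{1}$$

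with the same size, stability and margin. Indeed, a shared ranking supplies $k$ shared items. Moreover, one of the $k$ highest-scoring items occupies position $k$ or later in $\pi$, so $w_{\pi(j)}\ge w_{(k)}-\alpha$ for $j\le k$.

### 2.1 Stability of the scores

Only differences between scores matter for ranking. We say that $\mathcal A$ has *gap stability $\varepsilon$* if

$$\Big|\big(\mathcal A(\mathcal D)_a-\mathcal A(\mathcal D)_b\big)-\big(\mathcal A(\mathcal D^{\setminus i})_a-\mathcal A(\mathcal D^{\setminus i})_b\big)\Big|\le\varepsilon\tag{2}$$

for all items $a,b$, all datasets $\mathcal D$ of size at most $n$, and all $i$. Here are three examples.

- Each user rates every item in $[0,1]$, and the score is the total rating. Then $\varepsilon=1$, for any $L$.
- The items are model classes, and the score of a class is the largest number of training points that one of its members classifies correctly. Again $\varepsilon=1$.
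- Each deletion moves the score vector by at most $\varepsilon_2$ in Euclidean norm, the norm used by Liang et al. (2025). Then $\varepsilon=\sqrt2\,\varepsilon_2$.

Suppose that $\mathcal D'$ is obtained from $\mathcal D$ by deleting at most $r$ points. Applying (2) once per deletion shows that

$$\operatorname{ranking}(\mathcal A(\mathcal D'))\text{ satisfies the margin condition at }\mathcal D\text{ with }\alpha=r\varepsilon.\tag{3}$$

### 2.2 The cross-validated ranking

Write $\mathcal D[a,b]$ for the dataset consisting of the first $a$ and the last $b$ points of $\mathcal D$.

**Definition 3 (Cross-validated ranking).** Let $r=\lceil(1-\delta)n/m\rceil$. For $j\in[m]$, let $a_j=\min\{(j-1)r,\,n-r\}$ and $b_j=n-r-a_j$. For a dataset of size $n$ or $n-1$, define

$$f^{\rm cv}(\mathcal D)=\Big\{\operatorname{ranking}\big(\mathcal A(\mathcal D[a_j,b_j])\big):j\in[m]\Big\}.$$

When $\delta=0$ and $m$ divides $n$, these subsamples of an $n$-point dataset are the training sets of $m$-fold cross-validation. Because positions are counted from both ends, the procedure does not need to know which point was deleted.

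**Stability guarantee:** The fit that already omits a point is unaffected by its deletion. This gives the following result.

**Proposition 4.** *For any algorithm $\mathcal A$ and any $L$, the procedure $f^{\rm cv}$ has size $m$ and stability $\delta$ at sample size $n$. If $\mathcal A$ has gap stability $\varepsilon$, then $f^{\rm cv}$ has margin $\varepsilon\lceil(1-\delta)n/m\rceil$.*

*In addition, there is a single deterministic procedure of size $m+1$ that has stability $0$ at every sample size. On a dataset of any size $N$, each of its rankings is fitted after discarding at most $N/m+m+1$ points.*

**Efficient computation:** The method calls $\mathcal A$ only $m$ times, and its stability requires no condition on the scores. Liang et al. (2025) handle unstable scores by bagging (Soloff et al., 2024b), and ask for a cheaper alternative. For the stability of the final ranking, two refits are enough. Furthermore, when the data are i.i.d., each returned ranking is distributed as the base method run on $n-r$ observations, so it inherits any statistical guarantee of that method.

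**Optimality of the method:** Discarding a constant fraction of the sample to guard against a single deletion appears wasteful. One might hope to do better by choosing subsamples adaptively, by averaging or rounding the scores, or by tailoring the procedure to $\mathcal A$. Our main result shows that, in the worst case, these strategies gain little.

Define the effective number of items as

$$M=\frac{L}{\rho}\ \text{ for full ranking},\qquad M=\frac{L-k+1}{k\rho}\ \text{ for top-}k\text{ selection}.$$

When $M>m^2/(1-\delta)$, let

$$Q=\frac{(1-\delta)M}{m^2},\qquad \kappa=\frac{\log Q-1+1/Q}{\log(M/m)}\in(0,1).\tag{4}$$

**Theorem 5.** *Consider either full ranking or top-$k$ selection, and suppose that $M>m^2/(1-\delta)$. For every $n\geq 2$, there exist a finite set $\mathcal Z$ and an algorithm $\mathcal A$, symmetric in the data points and with gap stability $\varepsilon$, with the following property. If a procedure with $\rho$ seeds has size $m$, stability $\delta$ at sample size $n$, and margin $\alpha$ relative to $\mathcal A$, then*

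$$\alpha\ \ge\ \varepsilon\left(\left\lceil\kappa\cdot\frac{(1-\delta)n}{m}\right\rceil-1\right).$$

The factor $\kappa$ satisfies

$$\kappa\ \ge\ 1-\frac{1+\log\big(m/(1-\delta)\big)}{\log(M/m)}.$$

Thus, for fixed $\delta$, cross-validation is optimal up to a constant factor (and rounding) once $M$ is of order $m^3$, and its leading constant is optimal as $M\to\infty$. The number of items need not grow with $n$. For instance, with five items, two rankings and $\delta=0$, every deterministic procedure has $\alpha/\varepsilon\ge0.012\,n-1$.

The algorithm $\mathcal A$ is fixed before the procedure is chosen, so the obstruction does not come from black-box access. Up to scaling, $\mathcal A$ is an instance of the second example in Section 2.1: it ranks model classes by training accuracy. By (3), the same bound applies to the number of points discarded by any procedure that reports refitted rankings, however it chooses its subsamples.

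The proof has three main ingredients.

1. A Ramsey argument finds datasets on which the procedure can use nothing except certain labels attached to the subsamples of size $n-r$. Each such label is visible to only $r$ of the $n$ leave-one-out runs.
2. A fixed-point argument chooses independent random labels under which no item is often selected by these runs.
3. Finner's inequality shows that the $n$ runs concentrate as well as $n/r$ independent runs would. If $n/r$ is much larger than $m$, a list of length $m$ cannot agree with most of them.

When $L$ is allowed to be very large relative to $n$, a counting argument gives the exact answer for plain averages, even with unlimited randomness.

**Proposition 6.** *Let $\mathcal Z=[0,1]^L$ and let $\mathcal A$ return the average rating of each item. If $L$ is sufficiently large in terms of $n,m,\delta$, then the smallest margin of a full ranking procedure with size $m$ and stability $\delta$, using any seed distribution, is exactly $\lceil(1-\delta)n/m\rceil/n$. It is attained by $f^{\rm cv}$.*

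### 2.3 Deleting several data points

For $1\le d<n$, define *$d$-deletion stability $\delta$* by replacing $\mathcal D^{\setminus i}$ in Definition 1 with $\mathcal D^{\setminus J}$, where $J$ is a uniformly random $d$-subset of $[n]$. Size and margin are now required at sample sizes $n$ and $n-d$.

**Theorem 7.** *Consider either full ranking or top-$k$ selection.*

*(a) For every $\mathcal A$ with gap stability $\varepsilon$, there is a deterministic procedure, using at most $m$ refits, that has size $m$, $d$-deletion stability $0$, and margin $\varepsilon(2e\,n\,m^{-1/d}+d)$.*

*(b) If $M>m^2/(1-\delta)$, there exist a finite set $\mathcal Z$ and a symmetric $\mathcal A$ with gap stability $\varepsilon$ such that every procedure with $\rho$ seeds, size $m$, $d$-deletion stability $\delta$ and margin $\alpha$ satisfies*

$$\alpha\ \ge\ \varepsilon\left(\left\lceil n\Big(\frac{\kappa(1-\delta)}{m}\Big)^{1/d}\right\rceil-d\right).$$

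In other words, with many items the price is of order $n\,m^{-1/d}$. Keeping the price below a fixed fraction of the sample then requires a list that is exponentially long in $d$.

### 2.4 When can the price be avoided?

We next show that the condition on the number of items in Theorem 5 has the right form for full ranking. The construction combines two standard tools, shifted grids (Hochbaum and Maass, 1985) and grid quorums (Cheung et al., 1992).

**Proposition 8.** *Let $q=\lceil m/2\rceil$, and suppose that $\lfloor(L-1)/q^2\rfloor\le\delta\rho$. For every $\mathcal A$ with gap stability $\varepsilon$, there is a full ranking procedure with $\rho$ seeds, size $m$, stability $\delta$, and margin $4\rho q^2\varepsilon$.*

For fixed $L,m,\rho$ and $\delta\in(0,1)$, the worst-case price as $n\to\infty$ is therefore

$$\Theta(n)\ \text{ if }\ \rho m^2<(1-\delta)L,\qquad\qquad O(1)\ \text{ if }\ \rho m^2\ge4L/\delta .$$

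Up to factors depending on $\delta$, the transition is governed by the product $\rho m^2$. In this sense, doubling the list is worth two random bits.

The price can also be avoided when the data take few distinct values.

**Proposition 9.** *Let $\mathcal Z$ be finite and let $\mathcal A$ be symmetric in the data points. There is a deterministic procedure of size $d+1$ with $d$-deletion stability $0$ at every sample size. Each of its rankings is fitted after discarding at most $d$ copies of each value in $\mathcal Z$.*

For example, for win–loss comparisons and $d=1$, two rankings suffice, and each ignores at most two comparisons per pair of items. This also shows that $|\mathcal Z|$ must grow with $n$ in Theorem 5.

## 3 Numerical illustration

Table 1 evaluates our bounds at the dimensions of the Netflix experiment of Liang et al. (2025). The entries are values of the worst-case formulas, and are not measurements on that dataset.

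| Size $m$ | $\kappa$ | Lower bound on $\alpha^*/\varepsilon$ (Theorem 5) | Cross-validation (Proposition 4) |
|---|---|---|---|
| 2 | 0.81 | 406 | 500 |
| 5 | 0.68 | 136 | 200 |
| 10 | 0.56 | 55 | 100 |
| 20 | 0.41 | 20 | 50 |

*Table 1: The price of deterministic stable full ranking, in data points, for $n=1000$, $L=17{,}770$ and $\delta=0$.*

## 4 Discussion

### 4.1 Related work

The stability notion studied here is due to Soloff et al. (2024a) and Liang et al. (2025). Their optimality results concern rules applied to a score vector, and describe when those rules can avoid ambiguity. Barber and Samworth (2026) give stability guarantees for ensembling. Chakraborty et al. (2026) study the trade-off between stability and accuracy for estimators with continuous outputs.

The mechanism behind our upper bounds is familiar in differential privacy. Sample-and-aggregate (Nissim et al., 2007), and its extensions by Linder et al. (2025) and Steinke and Steinke (2025), evaluate a function on subsamples chosen so that one of them avoids the altered points. Steinke and Steinke use covering designs for this purpose, and the scaling in Theorem 7(a) is the covering-design scaling. Their lower bound counts calls to a black box. Ours counts outputs, and allows unlimited calls. The scores in our hard instance are closely related to the vertex-cover statistic that they use for aggregation.

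The fixed-point step of our proof follows the lower bounds for list replicability of Chase et al. (2023) and Dixon et al. (2023). See also Chen et al. (2026) for the sample cost of list replicability, and Hopkins and Moran (2025) for its relation to random bits. Those works compare runs on independent samples, where sufficiently short lists are impossible at any sample size. Leave-one-out runs share almost all their data, and two rankings always suffice for stability. The new task is to quantify how much agreement the shared data permit. For this we use Ramsey theory to restrict the behavior of an arbitrary procedure, in the tradition of Naor and Stockmeyer (1995) and Alon et al. (2019), together with concentration for read-$k$ families (Finner, 1992; Gavinsky et al., 2015).

### 4.2 Summary and future directions

When there are many items, a stable list of $m$ rankings costs about $(1-\delta)n/m$ data points in the worst case, and $m$ refits attain this cost. Theorem 5 uses a very large data space, and requires the margin to hold on every dataset and for every seed. It does not rule out better accuracy on typical data. Three questions remain open.

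First, we do not know the best possible factor $\kappa$. When $M$ is a large constant multiple of $m^2$, our bounds differ by a factor of order $\log m$.

Second, our bounds match under gap stability, but not under the stronger Euclidean condition. To obtain a Euclidean lower bound, apply Theorem 5 with $\rho=1$, $L_0=\lceil8m^2/(1-\delta)\rceil$ items and $\varepsilon=\varepsilon_2/\sqrt{L_0}$, giving any further items constant scores. Each score in the construction changes by at most $\varepsilon$, so the Euclidean change is at most $\varepsilon_2$. For fixed $\delta$, $L\ge L_0$ and large $n$, the optimal margin therefore lies between constant multiples of $n\varepsilon_2/(m^2\log 2m)$ and $n\varepsilon_2/m$. It remains linear in $n$, but its dependence on $m$ is unresolved.

Third, for average ratings on a finite scale, Proposition 6 gives a linear price when $L$ is very large, while Proposition 9 gives a sublinear price when $L$ is a small multiple of $\log n$. The best deterministic procedure between these regimes is unknown.

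## A Proofs of theoretical results

### A.1 Proof of Proposition 4

For $\mathcal D\in\mathcal Z^n$, we have

$$\mathcal D[a,b]=\mathcal D^{\setminus i}[a,b]\quad\text{whenever }a<i\le n-b.\tag{5}$$

The intervals $(a_j,n-b_j]=(a_j,a_j+r]$ cover the first $\min\{mr,n\}\ge(1-\delta)n$ indices. For each such index $i$, (5) gives a ranking common to $f^{\rm cv}(\mathcal D)$ and $f^{\rm cv}(\mathcal D^{\setminus i})$. Each fit omits at most $r$ points, so the margin follows from (3).

For the second claim, given an integer $t$, let $j(t)\in\{0,\dots,m-1\}$ be its residue modulo $m$, let $t_+=\max\{t,0\}$, and define

$$a(t)=\left\lfloor\frac{j(t)\,t_+}{m}\right\rfloor,\qquad b(t)=\left\lfloor\frac{(m-1-j(t))\,t_+}{m}\right\rfloor .$$

On a dataset of size $N$, return the rankings fitted on $\mathcal D[a(t),b(t)]$ for $t=N-m,\dots,N$. The number of points omitted by each fit is at most

$$N-\frac{(m-1)(N-m)}m+2=\frac Nm+m+1.$$

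The runs at sizes $n$ and $n-1$ both use $t=n-m,\dots,n-1$. Let $t_j$ be the member of this range with residue $j$. Then $a(t_0)=0$, $b(t_{m-1})=0$, and $a(t_{j+1})+b(t_j)\le n$ for $j<m-1$. Given $i\in[n]$, take the largest $j$ with $a(t_j)<i$. These relations imply $i\le n-b(t_j)$, so (5) gives a common ranking.

### A.2 Proof of Theorem 5 and Theorem 7(b)

Theorem 5 is the case $d=1$ of Theorem 7(b). By (1), the claim for full ranking follows from the claim for top-$1$ selection. We therefore consider top-$k$ selection with $d$ deletions.

We will use two published results. Fix an integer $t\ge1$. A *table* is a finite linearly ordered set $V$ together with a map $\psi:\binom Vt\to\{0,1\}^L$. Each subset of $V$ inherits a table by restriction. Two tables are *isomorphic* if there is an order-preserving bijection between them that preserves these maps. A *copy* of a table $A$ in a table $C$ is a subset of $C$ whose inherited table is isomorphic to $A$.

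**Lemma 10 (Nešetřil and Rödl, 1977; Abramson and Harrington, 1978).** *For any tables $A,B$ and any positive integer $c$, there is a table $C$ with the following property. For every coloring of the copies of $A$ in $C$ with $c$ colors, there is a copy of $B$ in $C$ within which all copies of $A$ have the same color.*

**Lemma 11 (Finner, 1992).** *Let $Y_1,\dots,Y_N$ be nonnegative functions of finitely many independent random variables, where each variable is an argument of at most $R$ of the functions. Then*

$$\mathbb E\prod_jY_j\le\prod_j\big(\mathbb E\,Y_j^R\big)^{1/R}.$$

**Step 1: parameters.** Set

$$s=mk,\qquad p=\frac{\rho s}{L-k+1}=\frac mM,\qquad\theta=\frac{1-\delta}{m}.$$

Then $Q=\theta/p>1$, so $0<p<\theta\le1$. Let

$$r=\big\lceil n(\theta\kappa)^{1/d}\big\rceil-1\le n-1 .$$

We must prove $\alpha\ge\varepsilon(r+1-d)$. This is trivial if $r<d$, so assume $r\ge d$. Define

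$$t=n-r,\qquad R=\binom rd,\qquad K=\binom nd\Big/R .$$

Note that $1\le t\le n-d$. Since $K\ge(n/r)^d>1/(\theta\kappa)$, the definition of $\kappa$ gives

$$\theta K\,(\log Q-1+1/Q)>\log(1/p).\tag{6}$$

**Step 2: the algorithm.** Let $B_0$ be a table containing a copy of every table on $[n]$. To construct one, place these finitely many tables side by side and assign the zero vector to all remaining $t$-sets.

Enumerate the tables on $[n-d]$ as $A_1,\dots,A_H$. For $h=1,\dots,H$, let $B_h$ be the table given by Lemma 10 for $A_h$, $B_{h-1}$ and $c=2^{L\rho}$. Let $(\mathcal Z,\Psi)=B_H$.

Given any coloring of the $(n-d)$-subsets of $\mathcal Z$ with $c$ colors, we can pass successively to nested copies of $B_{H-1},\dots,B_0$, making the copies of $A_H,\dots,A_1$ monochromatic in turn. This yields a set $U\subseteq\mathcal Z$ such that

- (i) $U$ contains a copy of every table on $[n]$;
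- (ii) any two $(n-d)$-subsets of $U$ with isomorphic tables have the same color.

Call $C\subseteq\mathcal Z$ an *$\ell$-clique* if $\Psi(S)_\ell=1$ for every $t$-subset $S$ of $C$. Sets with fewer than $t$ elements are $\ell$-cliques, and so is every subset of an $\ell$-clique. For a dataset of any size, define

$$\mathcal A(\mathcal D)_\ell=\varepsilon\cdot\max_{\ell\text{-cliques }C}\ \sum_i\mathbf 1\{Z_i\in C\}.$$

This algorithm is symmetric. A deletion lowers each score by either $0$ or $\varepsilon$, so (2) holds.

Suppose that $\mathcal D$ consists of $n-d$ distinct points. If $\Psi(S)_\ell=1$ for all its $t$-subsets $S$, then item $\ell$ has the largest possible score, $\varepsilon(n-d)$. If $\Psi(S)_\ell=0$ for all of them, its score is $\varepsilon(t-1)$. The difference between these scores is

$$\varepsilon(n-d)-\varepsilon(t-1)=\varepsilon(r+1-d).\tag{7}$$

**Step 3: restricting the procedure.** Suppose, for a contradiction, that a procedure $f$ with seeds $\omega\in[\rho]$ has size $m$, $d$-deletion stability $\delta$, and margin $\alpha<\varepsilon(r+1-d)$.

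Identify each subset of $\mathcal Z$ with the dataset listing its elements in increasing order. Color each $(n-d)$-subset $X$ by $(f_1(X),\dots,f_\rho(X))$, and let $U$ be as in Step 2. For every table $\psi$ on $[n]$, use (i) to fix a copy $\mathcal D_\psi\subseteq U$. For each $d$-subset $J\subseteq[n]$, define

$$F_{\omega,J}(\psi)=f_\omega\big(\mathcal D_\psi^{\setminus J}\big).$$

If $\psi$ and $\psi'$ agree on all $t$-sets disjoint from $J$, then $\mathcal D_\psi^{\setminus J}$ and $\mathcal D_{\psi'}^{\setminus J}$ have isomorphic tables. Hence, by (ii),

$$F_{\omega,J}(\psi)\text{ is a function of }\big(\psi(S):S\cap J=\varnothing\big).\tag{8}$$

Each $t$-set $S$ has a complement of size $r$ in $[n]$. It therefore appears in (8) for exactly $R$ sets $J$.

**Step 4: making every item unlikely.** For $x\in[0,1]^L$, draw a random table on $[n]$ by taking all the bits $\psi(S)_\ell$ independently, with $\mathbb P_x\{\psi(S)_\ell=1\}=x_\ell$. Define

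$$g_{\omega,\ell}(x)=\binom nd^{-1}\sum_J\mathbb P_x\{\ell\in F_{\omega,J}(\psi)\},\qquad G_\ell(x)=\sum_{\omega=1}^\rho g_{\omega,\ell}(x).$$

These are polynomials in $x$. The size constraint gives $\sum_\ell g_{\omega,\ell}(x)\le s$, and so $\sum_\ell G_\ell(x)\le\rho s$. We claim that

$$\text{there is an }x\in[0,1]^L\text{ with }G_\ell(x)\le p\text{ for all }\ell.\tag{9}$$

Fix $p'>p$. Consider the continuous map of $[0,1]^L$ to itself whose $\ell$th coordinate is $x_\ell+p'-G_\ell(x)$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point $x$. At this point,

$$x_\ell<1\ \Longrightarrow\ G_\ell(x)\ge p',\qquad\qquad x_\ell>0\ \Longrightarrow\ G_\ell(x)\le p'.$$

By the first implication, at most $\rho s/p'<L-k+1$ coordinates of $x$ are less than one. So at least $k$ coordinates equal one. Almost surely, then, the $k$th largest score on every $\mathcal D_\psi^{\setminus J}$ is $\varepsilon(n-d)$.

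If $x_\ell=0$, then by (7), item $\ell$ almost surely falls short of this score by more than $\alpha$. It is therefore not returned under any seed, and $G_\ell(x)=0$. Together with the second implication, this shows that $G_\ell(x)\le p'$ for all $\ell$. Letting $p'\downarrow p$ and using compactness proves (9).

From now on, all probabilities and expectations refer to the random table with this choice of $x$.

**Step 5: the contradiction.** Let

$$N_{\omega,\ell}=\sum_J\mathbf 1\{\ell\in F_{\omega,J}(\psi)\},\qquad T_\omega=\frac1s\sum_{\ell\in f_\omega(\mathcal D_\psi)}N_{\omega,\ell}=\frac1s\sum_J\big|f_\omega(\mathcal D_\psi)\cap F_{\omega,J}(\psi)\big| .$$

For every $\psi$, stability implies that the average of $T_\omega$ over the seed distribution is at least $\frac ks(1-\delta)\binom nd=\theta KR$. We can therefore fix a seed $\omega$ with

$$\mathbb E\,T_\omega\ge\theta KR.\tag{10}$$

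We drop $\omega$ from the notation and write $g_\ell=g_{\omega,\ell}(x)$. Thus $0\le g_\ell\le p$ and $\sum_\ell g_\ell\le s$.

By (8), Lemma 11 applies to the functions $Y_J=Q^{\mathbf 1\{\ell\in F_J\}/R}$ of the independent vectors $\psi(S)$. Writing $\gamma=(Q-1)K$, we obtain

$$\mathbb E\,Q^{N_\ell/R}\le\prod_J\big(1+(Q-1)\,\mathbb P\{\ell\in F_J\}\big)^{1/R}\le e^{\gamma g_\ell}\le1+\frac{g_\ell}{p}\big(e^{\gamma p}-1\big),\tag{11}$$

where the last step uses the convexity of $g\mapsto e^{\gamma g}$ on $[0,p]$.

The function $\varphi(u)=Q^{u/R}-1$ is increasing and convex, with $\varphi(0)=0$. Since $|f(\mathcal D_\psi)|\le s$, the quantity $T$ is an average of $s$ numbers, namely the counts $N_\ell$ for $\ell\in f(\mathcal D_\psi)$, padded with zeros. Hence $\varphi(T)\le\frac1s\sum_{\ell=1}^L\varphi(N_\ell)$. Combining this with (10), Jensen's inequality and (11),

$$Q^{\theta K}-1\le\varphi(\mathbb E\,T)\le\frac1s\sum_{\ell=1}^L\mathbb E\,\varphi(N_\ell)\le\frac{e^{\gamma p}-1}{p}.$$

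As $p<1$, it follows that $Q^{\theta K}\le e^{\gamma p}/p$. Finally, $\gamma p=\theta K(1-1/Q)$, so taking logarithms gives

$$\theta K\,(\log Q-1+1/Q)\le\log(1/p).$$

This contradicts (6), which completes the proof.

### A.3 Proof of Proposition 6

Let $r=\lceil(1-\delta)n/m\rceil$. If a ranking in $f^{\rm cv}(\mathcal D)$ places $b$ ahead of $a$, then $a$ has no larger total rating than $b$ among the retained users. Each omitted user contributes at most one to the difference of the totals. So the average of $a$ exceeds that of $b$ by at most $r/n$ at sample size $n$, and by at most $(r-1)/(n-1)\le r/n$ at sample size $n-1$. This proves the upper bound.

For the lower bound, since $m(r-1)<(1-\delta)n$, we can choose an integer $V\ge n$ with

$$m(r-1)+\frac{mn^2}{V-n+1}<(1-\delta)n.\tag{12}$$

Suppose $L\ge\binom Vn$. Associate one item with each $n$-subset $Y\subseteq[V]$, and associate any remaining items with $Y=\varnothing$. User $u\in[V]$ gives the rating $\mathbf 1\{u\in Y\}$ to an item associated with $Y$. Identify a set of users with the dataset listing their ratings in increasing order of $u$.

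Suppose a procedure of size $m$ has margin less than $r/n$, and fix its seed. On an $n$-set $X$, the item associated with $X$ has average rating one. So the first item $Y$ of any returned ranking satisfies $|X\setminus Y|\le r-1$.

Now count the pairs $(X,u)$, with $|X|=n$ and $u\in X$, for which the outputs on $X$ and $X\setminus\{u\}$ share a ranking. For each such pair, let $Y$ be the first item of a shared ranking.

- If $u\notin Y$, then given $X$ there are at most $m$ choices of $Y$, and then at most $r-1$ choices of $u$.
- If $u\in Y$, then given $X\setminus\{u\}$ there are at most $m$ choices of $Y$, and then at most $n$ choices of $u$.

The number of pairs is therefore at most

$$m(r-1)\binom Vn+mn\binom V{n-1}=\binom Vn\left(m(r-1)+\frac{mn^2}{V-n+1}\right).$$

This holds for every seed. Stability $\delta$ would require the expected number of pairs to be at least $(1-\delta)n\binom Vn$, which contradicts (12).

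### A.4 Proof of Theorem 7(a)

By (1), it suffices to treat full ranking. Let $q\ge1$ be the largest integer with $\binom{q+d-1}{d}\le m$. Split $[n]$ into consecutive blocks of sizes $n_1,\dots,n_q\le\lceil n/q\rceil$, some possibly empty. There are at most $m$ integer vectors $u$ with $0\le u_j\le n_j$ and $\sum_ju_j=d$. For each such $u$, form a subsample as follows.

- On a dataset of size $n$, discard the blocks with $u_j>0$.
- On a dataset of size $n-d$, form consecutive blocks of sizes $n_j-u_j$, and discard those with $u_j>0$.

Return the rankings fitted on these subsamples. If $J$ has $u_j$ elements in the $j$th block for each $j$, then the subsamples of $\mathcal D$ and $\mathcal D^{\setminus J}$ indexed by $u$ coincide. This proves stability.

Each fit omits at most $\min\{n,d\lceil n/q\rceil\}\le n\min\{1,d/q\}+d$ points. By the maximality of $q$,

$$m<\binom{q+d}{d}\le\big(e(1+q/d)\big)^d\le\big(2e\max\{1,q/d\}\big)^d .$$

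Thus $\min\{1,d/q\}\le2e\,m^{-1/d}$, and (3) gives the margin.

### A.5 Proof of Proposition 8

Let $v_\ell(\mathcal D)=\mathcal A(\mathcal D)_\ell-\mathcal A(\mathcal D)_L$. Then $v_L=0$, and a deletion changes each $v_\ell$ by at most $\varepsilon$. Let $P=\rho q^2$, and for $j\in[P]$ define the grid $\Lambda_j=4\varepsilon(j+P\mathbb Z)$. Let $\pi_j(\mathcal D)$ be the ranking obtained after rounding each $v_\ell(\mathcal D)$ down to $\Lambda_j$. Every such ranking satisfies the margin condition with $\alpha=4P\varepsilon$.

For $c\in\{1,2\}$, call $j$ *$c$-safe* at $\mathcal D$ if $\Lambda_j$ avoids all the intervals $(v_\ell(\mathcal D)-c\varepsilon,\,v_\ell(\mathcal D)+c\varepsilon]$ with $\ell<L$. We use three facts.

- At most $L-1$ indices fail to be $2$-safe, since a half-open interval of length $4\varepsilon$ meets exactly one grid.
- An index that is $2$-safe at $\mathcal D$ is $1$-safe at $\mathcal D^{\setminus i}$.
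- If $j$ is $1$-safe at $\mathcal D^{\setminus i}$, then the two rounded vectors agree, so $\pi_j(\mathcal D)=\pi_j(\mathcal D^{\setminus i})$.

Arrange $[P]$ into $\rho$ arrays of size $q\times q$, and let a uniform seed choose one array. Select every index in its first row that contains a $2$-safe index (or in its top row, if there is none). From each other row, select the first $1$-safe index, if one exists. Return $\pi_j(\mathcal D)$ for all selected $j$. This gives at most $2q-1\le m$ rankings.

Fix $\mathcal D\in\mathcal Z^n$. All but at most $\lfloor(L-1)/q^2\rfloor\le\delta\rho$ arrays contain an index that is $2$-safe at $\mathcal D$. For such an array, the row selected in full at $\mathcal D$ contains an index that is $1$-safe at $\mathcal D^{\setminus i}$. The run on $\mathcal D^{\setminus i}$ therefore selects some $1$-safe index $j$ from this row. Both runs then return $\pi_j(\mathcal D)=\pi_j(\mathcal D^{\setminus i})$, which proves stability $\delta$.

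### A.6 Proof of Proposition 9

For $j\in\{0,\dots,d\}$ and an integer $x\ge0$, let $\phi_j(x)$ be the largest integer in $[0,x]$ that is congruent to $j$ modulo $d+1$, or zero if there is none. Then $0\le x-\phi_j(x)\le d$.

If $\mathcal D$ contains $x_z$ copies of each $z\in\mathcal Z$, let $\mathcal D_j$ contain $\phi_j(x_z)$ copies. Return $\operatorname{ranking}(\mathcal A(\mathcal D_j))$ for $j=0,\dots,d$.

We can have $\phi_j(x)\ne\phi_j(x-1)$ only if $x\equiv j\pmod{d+1}$. Thus each deletion changes at most one of the $d+1$ multisets $\mathcal D_j$. After $d$ deletions, at least one is unchanged, and by the symmetry of $\mathcal A$ its ranking appears in both outputs.
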